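# A multilevel active-set method for Young measures with mesh-independent bounds on the number of atoms

Claude

*Autonomous unpublished manuscript*

**Summary.** Scalar non-convex variational problems in $n$ dimensions can be discretised by Young measures with $(k+1)^n$ atoms on each finite element. Carstensen and Roubíček proved, for a smooth density and a strictly convex lower-order term, that a sufficiently fine coarse grid predicts an active set on which the fine problem can be solved. Their set contains a fixed fraction of all atoms. We propose a different activation rule. If the lower-order term is convex, one restricted problem reduces a given bound for the duality gap by any prescribed factor, for every density and every mesh, and finitely many repetitions give an exact discrete solution. Suppose in addition that the density is semiconcave with exponent $\beta\in[1,2]$; it suffices that it is Lipschitz, or has a Hölder continuous gradient, uniformly in space. Then one restricted problem per level attains the energy accuracy $O(k^{-\beta})$ of the full grid. It has $O(\log k)$ atoms per element for $n=1$, $O(\log^2k)$ for $n=2$, and $O(k^{(n-2)/2})$ for $n\ge3$, with constants depending only on $n$. No element-wise rule that guarantees a fixed contraction in every step can improve these three orders.

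*Mathematics Subject Classification:* 65K10, 49M29, 49J45, 90C25

## 1. Introduction

Minimising sequences of non-convex variational problems tend to oscillate, and their limits are described by Young measures. Relaxation by Young measures makes the problem linear in the measure. The price is a very large number of unknowns, although few of them are non-zero at a solution. This paper asks how many have to be passed to the optimisation routine.

We consider the scalar model problem

$$
\text{(P)}\qquad \text{minimise }\int_\Omega F(x,\nabla u)+G(x,u)\,dx\quad\text{subject to } u|_{\partial\Omega}=u_D,
$$

where $\Omega\subset\mathbb R^n$ is a bounded polyhedral Lipschitz domain and $F(x,\cdot)$ need not be convex. See [L] for direct minimisation, [CP] for convexification, and [NW, P, R] for Young measures. In the discretisation $(\mathrm{RP}_d)$ of Carstensen and Roubíček [CR], each element carries a probability measure on a grid of $(k+1)^n$ points, called atoms.

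The main result on the active-set strategy of [CR] is Corollary 1 of that paper. Fix the triangulation, let $F(x,\cdot)$ be smooth and $G(x,\cdot)$ strictly convex, and let the grid cover a large enough cube. For each $\varepsilon>0$ there is then a coarse grid such that, on every finer grid, it suffices to keep the atoms at which the coarse Hamiltonian is within $\varepsilon$ of its maximum. No estimate for the coarse grid is given, so the algorithm needs a correction loop. Moreover, the coarse Hamiltonian is continuous and independent of the fine grid. Hence a fixed positive fraction of the $(k+1)^n$ atoms remains active as $k\to\infty$.

Bartels [B] proved a priori and a posteriori estimates for the stress and combined the strategy with adaptive meshes. Bartels and Roubíček [BR] developed a linear-programming version, and Bartels and Hertzog [BH] transferred the strategy to optimal transport. The evidence for small active sets in these works is experimental. We know of no earlier mesh-independent bound for both the number of restricted problems and their size.

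We prove such bounds for a rule with a relative tolerance. Put

$$
\Psi_1(R):=\log R,\qquad \Psi_2(R):=\log^2R,\qquad \Psi_n(R):=R^{(n-2)/2}\quad(n\ge3).\tag{1.1}
$$

- Let $G(x,\cdot)$ be convex. One restricted problem reduces a bound for the duality gap by any prescribed factor, and after finitely many steps every solution of the restricted problem solves $(\mathrm{RP}_d)$. This needs no smoothness, no strict convexity and no fineness of the coarse grid (Theorem 1).
- Let $F$ also satisfy the semiconcavity condition (H) of Sect. 2. Then one restricted problem per level, with at most $C(n)\Psi_n(k)$ atoms per element, reaches the a priori accuracy of the full grid (Corollary 1). In three dimensions this replaces $k^3$ by $\sqrt k$. For a minimum of finitely many uniformly convex $C^2$ wells the count is $O(\log k)$ in every dimension (Proposition 3).
- Among rules that see only the data of one element and the gap bound, and that guarantee a fixed contraction in every step, the order $\Psi_n(k)$ is optimal for every $n$ (Theorem 2).

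Unlike [CR], we do not obtain the exact discrete solution in a single step. Proposition 4 shows that an element-wise rule which does so for all smooth, strictly convex $G$ needs a fixed fraction of the grid.

Several ingredients have precedents. Averaging an old and a new multiplier is the dual smoothing of column generation [W, BN, PSUV]. There the gap is known to contract when the averaged multiplier yields no new column; our rule enforces an approximate form of this event in advance. Refinement by constant-factor models appears in [AKPS] and [AKMSV]. For summands of one variable, scaled piecewise linear models go back at least to [HS], and models with logarithmically many pieces are used in [CPW]. The latter is a close precedent for our count when $n=1$. For sums of low-dimensional convex functions, [DJLPY] gives a nearly linear total number of subgradient evaluations, with an iteration count that grows with the number of summands. Our packing estimate adapts the Bronshtein–Ivanov argument [BI] in the form given in [NNR, Lemma 3], with parallelograms in place of segments.

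## 2. Discrete relaxed problems and the duality gap

Let $\mathcal T_l$ be a simplicial triangulation of $\Omega$. Let $U$ be the set of continuous, element-wise affine functions with boundary values $u_D$. For $m>0$, $k\in\mathbb N$ and $d=(l,k,m)$ put

$$
B:=[-m,m]^n,\qquad \delta:=2m/k,\qquad S=S_k:=\{-m,-m+\delta,\dots,m\}^n .
$$

We assume throughout:

**(A)** $F$ and $G$ are Carathéodory functions, $F(\cdot,s)$ is integrable for $s\in B$, and $G(\cdot,u(\cdot))$ is integrable for $u\in U$. The function $G(x,\cdot)$ is convex for a.a. $x$, and some $u\in U$ has $\nabla u\in B$ a.e.

The integrability follows from the growth conditions in [CR]. Let $F_T(s)$ be the mean of $F(\cdot,s)$ over $T\in\mathcal T_l$. A discrete Young measure is a family $\nu=(\nu_T)$ of probability measures on $S$. For a family $A=(A_T)$ of subsets of $S$, the restricted problem is

$$
(\mathrm{RP}_{d,A})\quad
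\begin{cases}
\text{minimise } \bar\Phi(u,\nu):=\displaystyle\sum_T|T|\int F_T\,d\nu_T+\int_\Omega G(x,u)\,dx,\\[1mm]
\text{subject to } u\in U,\quad \int s\,\nu_T(ds)=\nabla u|_T,\quad \operatorname{supp}\nu_T\subset A_T\ \text{ for all }T.
\end{cases}
$$

The choice $A_T=S$ gives $(\mathrm{RP}_d)$. Admitting all probability measures on $B$ gives $(\mathrm{RP}_{(l,\infty,m)})$.

For $\mu\in\mathbb R^n$ and $s\in B$, the Hamiltonian and its *defect* are

$$
\mathcal H_T(\mu,s):=\mu\cdot s-F_T(s),\qquad D_T(\mu,s):=\max_{a\in S}\mathcal H_T(\mu,a)-\mathcal H_T(\mu,s).
$$

A measure in the second argument means integration against that measure. Thus $D_T\ge0$ on $S$, and the Weierstrass maximum principle reads $D_T(\lambda_T,\nu_T)=0$. We drop the index $T$ when the element is fixed. The definition gives

$$
(\mu-\mu')\cdot(s-s')=D(\mu,s')+D(\mu',s)-D(\mu,s)-D(\mu',s').\tag{2.1}
$$

This remains true if $s'$ is replaced by a probability measure on the right and by its mean on the left.

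For an element-wise constant vector field $\lambda=(\lambda_T)$ define

$$
\begin{aligned}
\mathcal G(u,\lambda)&:=\int_\Omega G(x,u)+\lambda\cdot\nabla u\,dx,\qquad
E(u,\lambda):=\mathcal G(u,\lambda)-\inf_U\mathcal G(\cdot,\lambda),\\
L_A(\lambda)&:=\inf_U\mathcal G(\cdot,\lambda)-\sum_T|T|\max_{a\in A_T}\mathcal H_T(\lambda_T,a).
\end{aligned}
$$

The residual $E(u,\lambda)\in[0,\infty]$ is convex in $\lambda$. Every $(u,\nu)$ feasible for $(\mathrm{RP}_d)$, whether or not it is supported in $A$, satisfies

$$
\bar\Phi(u,\nu)-L_A(\lambda)=E(u,\lambda)+\sum_T|T|\Big[\max_{a\in A_T}\mathcal H_T(\lambda_T,a)-\mathcal H_T(\lambda_T,\nu_T)\Big].\tag{2.2}
$$

Write $L$ for $L_A$ with $A_T=S$. The *duality gap* is

$$
\Gamma(u,\nu,\lambda):=\bar\Phi(u,\nu)-L(\lambda)=E(u,\lambda)+\sum_T|T|\,D_T(\lambda_T,\nu_T).\tag{2.3}
$$

It is non-negative. Hence $L(\lambda)\le\min(\mathrm{RP}_d)$, and $\Gamma$ bounds the energy error of $(u,\nu)$.

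If $(\mathrm{RP}_{d,A})$ is feasible, it has a solution by compactness. Its objective is finite and convex and its constraints are affine. By the Kuhn–Tucker theorem [Rc, Theorem 28.2] it therefore has a *multiplier*, that is, a field $\hat\lambda$ with $L_A(\hat\lambda)=\min(\mathrm{RP}_{d,A})$.

To count atoms we use a semiconcavity condition.

**(H)** There are $M>0$ and $\beta\in[1,2]$ such that, for each $T$ and each $s\in B$, some $p\in\mathbb R^n$ satisfies
$$
F_T(s')\le F_T(s)+p\cdot(s'-s)+M|s'-s|^\beta\qquad\text{for all }s'\in B.
$$

It holds with $\beta=1$ if $F(x,\cdot)$ is Lipschitz on $B$ uniformly in $x$. It holds with $\beta>1$ if $\nabla_sF(x,\cdot)$ is Hölder continuous on $B$ with exponent $\beta-1$, uniformly in $x$. In both cases $M$ is independent of the mesh. Put

$$
M_1:=(1+\sqrt n)M,\qquad \varepsilon_k:=M(\sqrt n\,m/k)^\beta .
$$

**Lemma 1.** *Suppose (H) and let $\mu\in\mathbb R^n$.*

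(i) *If $s,s\pm z\in S$, then $|D(\mu,s+z)-D(\mu,s)|\le D(\mu,s)+2M|z|^\beta$.*

(ii) *Let $s,s'\in S$ and $D(\mu,s)=0$. If $s'_r=s_r$ for each coordinate $r$ with $|s_r|=m$, then $D(\mu,s')\le M_1|s'-s|^\beta$.*

(iii) *$D(\mu,s)\ge-\varepsilon_k$ for all $s\in B$.*

*Proof.* The function $D(\mu,\cdot)$ differs from $F_T$ by an affine function, so it satisfies the inequality in (H) with some vector $p$ at $s$. Adding this inequality for $s'=s+z$ and $s'=s-z$, and using $D\ge0$ on $S$, gives (i).

In (ii), if $|s_r|<m$, then $s\pm\delta e_r\in S$, and so $|p_r|\le M\delta^{\beta-1}$. For $s'\ne s$ we have $|s'-s|\ge\delta$, whence $p\cdot(s'-s)\le\sqrt nM|s'-s|^\beta$.

For (iii), let $v_i$ be the multilinear interpolation weights of $s$ at the vertices $a_i$ of its grid cell. Then $\sum v_ia_i=s$ and $\sum v_i|a_i-s|^2\le n\delta^2/4$. By (H) and Jensen's inequality,
$$
0\le\sum v_iD(\mu,a_i)\le D(\mu,s)+\varepsilon_k.\qquad\square
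$$

Part (iii) and the computation behind (2.3) show that
$$
L(\lambda)-\varepsilon_k|\Omega|\le\inf(\mathrm{RP}_{(l,\infty,m)})\qquad\text{for every }\lambda.\tag{2.4}
$$
In particular, $\varepsilon_k|\Omega|$ is the usual a priori bound for the error caused by the grid $S_k$.

## 3. Activation with a relative tolerance

Fix an element, a probability measure $\nu$ on $S$, a vector $\lambda\in\mathbb R^n$, and numbers $0<\eta<1$ and $\tau>0$.

**Activation rule.** Start with $A=\emptyset$. As long as there is a $\mu\in\mathbb R^n$ with
$$
D(\mu,a)>\eta\,[D(\mu,\nu)+D(\lambda,a)+\tau]\qquad\text{for all }a\in A,\tag{3.1}
$$
choose such a $\mu$ and add to $A$ a maximiser of $\mathcal H(\mu,\cdot)$ over $S$.

The added atom $s$ has $D(\mu,s)=0$, so it is new. The rule therefore stops, and then
$$
\forall\mu\in\mathbb R^n\ \ \exists a\in A:\qquad D(\mu,a)\le\eta\,[D(\mu,\nu)+D(\lambda,a)+\tau].\tag{3.2}
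$$
All our results hold however the choices are made.

**Proposition 1.** *Let $(u,\nu)$ be feasible for $(\mathrm{RP}_d)$ and let $\Gamma(u,\nu,\lambda)<\infty$. Let each $A_T$ satisfy (3.2) with the data $\nu_T,\lambda_T,\tau_T$. Then $(\mathrm{RP}_{d,A})$ is feasible. For each solution $(u^+,\nu^+)$ and each multiplier $\hat\lambda$ of it, $\lambda^+:=\eta\lambda+(1-\eta)\hat\lambda$ satisfies*
$$
\Gamma(u^+,\nu^+,\lambda^+)\le\frac{\eta}{1-\eta}\Big[\Gamma(u,\nu,\lambda)+\sum_T|T|\tau_T\Big].\tag{3.3}
$$

*Proof.* Put $\rho:=\eta/(1-\eta)$ and fix an element. For an arbitrary $\hat\lambda\in\mathbb R^n$ let $\mu:=\eta\lambda+(1-\eta)\hat\lambda$, and take $a$ from (3.2). Since $\mathcal H$ is affine in its first argument,
$$
D(\mu,\nu)-D(\mu,a)=\eta\,[D(\lambda,\nu)-D(\lambda,a)]+(1-\eta)\,[\mathcal H(\hat\lambda,a)-\mathcal H(\hat\lambda,\nu)].
$$
When we add (3.2), the terms $D(\mu,a)$ and $D(\lambda,a)$ cancel. We obtain
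$$
D(\mu,\nu)\le\rho\,[D(\lambda,\nu)+\tau]+\max_{a\in A}\mathcal H(\hat\lambda,a)-\mathcal H(\hat\lambda,\nu).\tag{3.4}
$$

Let $\xi$ be the mean of $\nu$. The left-hand side of (3.4) is non-negative, so $\hat\lambda\mapsto\max_{a\in A}\hat\lambda\cdot(a-\xi)$ is bounded below. Being positively homogeneous, this function is non-negative. Hence $\xi\in\operatorname{conv}A$, and $(\mathrm{RP}_{d,A})$ is feasible.

Now let $\hat\lambda$ be a multiplier of $(\mathrm{RP}_{d,A})$. Convexity and non-negativity of $E$ give $E(u,\lambda^+)\le\rho E(u,\lambda)+E(u,\hat\lambda)$. We add (3.4) with the weights $|T|$ and use (2.2) and (2.3):
$$
\bar\Phi(u,\nu)-L(\lambda^+)\le\rho\Big[\Gamma(u,\nu,\lambda)+\sum_T|T|\tau_T\Big]+\bar\Phi(u,\nu)-L_A(\hat\lambda).
$$
Since $L_A(\hat\lambda)=\bar\Phi(u^+,\nu^+)$, this is (3.3). $\square$

*Remark 1.* The rule can be executed in finitely many operations. Condition (3.1) holds if and only if some $s\in S$ satisfies
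$$
(1-\eta)\mathcal H(\mu,s)+\eta\mathcal H(\mu,\nu)-\mathcal H(\mu,a)>\eta\,[D(\lambda,a)+\tau]\qquad\text{for all }a\in A.
$$
For fixed $s$ these are linear inequalities in the $n$ components of $\mu$. Once they are inconsistent, they stay so as $A$ grows. One pass through $S$ thus requires at most $\#S+\#A$ linear programmes in $n+1$ variables. For fixed $n$, each takes $O(\#A)$ arithmetic operations [M]. Given $F_T$ on $S$, the activation costs $O(k^n\#A)$ operations and is independent on different elements. As in [CR], it visits the whole grid. Our bounds concern the size of the globally coupled problems.

## 4. A packing estimate

The atoms chosen by the rule will turn out to be separated with respect to the pairing between multipliers and gradients. The next lemma counts such configurations.

**Lemma 2.** *Let $K\ge1$ and $R\ge2$. Let $(y_i,z_i)_{i\in I}$ be a finite family in $\mathbb R^n\times\mathbb R^n$ such that, for all $i,j\in I$,*
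$$
|y_i|\le KR,\qquad |z_i|\le K,\qquad y_i\cdot z_j\le K,\qquad y_i\cdot z_i\ge-K,\tag{4.1}
$$
$$
(y_i-y_j)\cdot(z_i-z_j)\ge1/K\qquad\text{if } i\ne j.\tag{4.2}
$$
*Then $\#I\le C\Psi_n(R)$, where $C=C(n,K)$. If $n\le2$ and moreover $y_i\cdot z_i\ge1/K$ for all $i$, then $\#I\le C(\log R)^{n-1}$.*

*Proof.* We use the inequality $|y+z|^2\ge4\,y\cdot z$. Call $i$ *short* if $|y_i||z_i|\le2K$, and *long* otherwise.

*Short indices.* Group them by the least integer $p\ge0$ with $|y_i|\le2^p$. Within a group, $|z_i|\le4K2^{-p}$. The points $2^{-p}y_i+2^pz_i$ thus lie in a ball of radius $1+4K$, and by (4.2) their mutual distances are at least $2/\sqrt K$. Each group has at most $C$ members, so there are at most $C\log R$ short indices.

If $n=1$, every index is short. Suppose that also $y_iz_i\ge1/K$. When $z_i$ and $z_j$ have the same sign, we have $|y_i||z_j|\le K\le K^2|y_j||z_j|$. So only $C$ groups occur. This settles the case $n=1$.

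*Long indices.* Let $n\ge2$. Group the long indices by the integers $p,p'$ with
$$
2^p\le|y_i|<2^{p+1},\qquad 2^{p'}\le|z_i|<2^{p'+1}.
$$
By (4.1), $1\le2^p\le KR$ and $1/R\le2^{p'}\le K$. We claim that a group has at most $Cr^{n-2}$ members, where $r:=2^{(p+p')/2}\ge2^{-1/2}$.

Multiply the $y_i$ of the group by $2^{(p'-p)/2}$ and divide the $z_i$ by this number. All products $y_i\cdot z_j$ are preserved, and all lengths now lie in $[r,2r)$. With $\epsilon:=1/(24K^2)$ consider the parallelograms
$$
P_i:=\{ay_i+bz_i;\ 1\le a,b\le1+\epsilon\}.
$$
The cosine of the angle between $y_i$ and $z_i$ has modulus at most $1/2$. So $P_i$ has area at least $\epsilon^2r^2/2$. For $i\ne j$ and $a,b,a',b'\in[1,1+\epsilon]$,
$$
\begin{aligned}
(ay_i-a'y_j)\cdot(bz_i-b'z_j)={}&(y_i-y_j)\cdot(z_i-z_j)+(ab-1)\,y_i\cdot z_i+(a'b'-1)\,y_j\cdot z_j\\
&-(ab'-1)\,y_i\cdot z_j-(a'b-1)\,y_j\cdot z_i\\
\ge{}&1/K-12\epsilon K=1/(2K).
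\end{aligned}
$$
Hence $\operatorname{dist}(P_i,P_j)\ge(2/K)^{1/2}$. The open $(2K)^{-1/2}$-neighbourhoods of the $P_i$ are therefore disjoint. Each has volume at least $r^2/C$, and all lie in a ball of radius $Cr$. This proves the claim.

For $n\ge3$, summing the geometric series in $p$ and $p'$ gives $CR^{(n-2)/2}$. For $n=2$ there are at most $C\log^2R$ groups, each of bounded size.

*The improvement for $n=2$.* Suppose that $y_i\cdot z_i\ge1/K$. Return to the unscaled vectors, and split the long indices into 16 classes according to the quadrants containing $y_i$ and $z_i$. Within a class, $y_i\cdot y_j\ge0$ and $z_i\cdot z_j\ge0$.

Put $e:=z_i/|z_i|$ and $f:=y_i/|y_i|$. The matrix $e\otimes e+f\otimes f$ has the eigenvalues $1\pm e\cdot f$. Therefore
$$
\begin{aligned}
\frac1K\le y_j\cdot z_j&\le(y_j\cdot e)(z_j\cdot e)+(y_j\cdot f)(z_j\cdot f)+|e\cdot f|\,|y_j||z_j|\\
&\le K\Big(\frac{|z_j|}{|z_i|}+\frac{|y_j|}{|y_i|}+\frac{|y_j||z_j|}{|y_i||z_i|}\Big).
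\end{aligned}
$$
So $|y_j|/|y_i|$ and $|z_j|/|z_i|$ cannot both be less than $1/(3K^2)$. For each value of $p-p'$, a class thus meets at most $C$ groups. There are at most $C\log R$ values of $p-p'$, which finishes the proof. $\square$

## 5. Estimation of the number of active atoms

Under (H) define the decreasing function
$$
R(\tau):=2+m\,(M/\tau)^{1/\beta}+mM\delta^{\beta-1}/\tau .\tag{5.1}
$$
Since $m/\delta=k/2$,
$$
R(\tau)\le2+k\max\{1,M\delta^\beta/\tau\}.\tag{5.2}
$$

**Proposition 2.** *Suppose (H) and $D(\lambda,\nu)\le\tau$. Then the activation rule stops with $\#A\le C\Psi_n(R(\tau))$, where $C$ depends only on $n$ and $\eta$.*

*Proof.* All constants below depend only on $n$ and $\eta$. Write $R:=R(\tau)$. Let $(\mu_i,s_i)$, $i=1,2,\dots$, be the vectors and atoms in the order in which they are chosen. Then $D(\mu_i,s_i)=0$. Put
$$
w_i:=D(\mu_i,\nu)+D(\lambda,s_i)+\tau,\qquad \sigma_{ij}:=(\mu_i-\mu_j)\cdot(s_i-s_j).
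$$
By (2.1), $\sigma_{ij}=D(\mu_i,s_j)+D(\mu_j,s_i)$.

*Step 1: classes and layers.* Split the indices according to whether $D(\mu_i,\nu)\ge D(\lambda,s_i)$ holds, and according to the relatively open face of $B$ that contains $s_i$. The interior counts as a face. This gives at most $2\cdot3^n$ classes, and we fix one.

For $i<j$, (3.1) yields $\sigma_{ij}>\eta[D(\mu_j,\nu)+D(\lambda,s_i)+\tau]$. The bracket is at least $w_j/2$ in a class of the first kind, and at least $w_i/2$ in a class of the second kind. Together with Lemma 1(ii),
$$
\tfrac\eta2\min\{w_i,w_j\}\le\sigma_{ij}\le2M_1|s_i-s_j|^\beta\qquad(i\ne j).\tag{5.3}
$$
So at most one index in the class has $w_i>t_*:=4M_1(2\sqrt n\,m)^\beta/\eta$. We divide the others into *layers*
$$
t\le w_i<2t,\qquad t=2^\ell\tau\le t_*,\qquad \ell=0,1,2,\dots
$$
Since $t_*/\tau\le CR^2$, there are at most $C\log R$ layers. Fix one of them. In it, $\sigma_{ij}\ge\eta t/2$ for $i\ne j$.

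*Step 2: a bound for the multipliers.* Put $h_0:=(c_0t/M)^{1/\beta}$. We choose $c_0=c_0(n,\eta)\in(0,1)$ so small that
$$
h_0\le\frac m{2n}\ \text{ whenever }t\le t_*,\qquad\text{and}\qquad(1+\sqrt n)(2n)^2c_0\le\frac\eta4.\tag{5.4}
$$
Let $h$ be the largest multiple of $\delta$ not exceeding $\max\{h_0,\delta\}$. Then $h\ge h_0/2$.

Call a coordinate $r$ of $s_i$ *marginal* if $|s_{i,r}|>m-h$. Marginal coordinates are non-zero. Divide the layer into at most $3^n$ *parts*, according to the set $J$ of marginal coordinates and their signs, and fix one part.

For $r\notin J$ we have $s_i\pm he_r\in S$. By (2.1) and Lemma 1(i), applied to $\lambda$ and to $\mu_i$,
$$
h\,|(\mu_i-\lambda)_r|\le D(\lambda,s_i)+4Mh^\beta\le2t+4Mh^\beta .
$$
Since $h\ge h_0/2$ and $h^{\beta-1}\le h_0^{\beta-1}+\delta^{\beta-1}$, it follows that
$$
\frac mt\,|(\mu_i-\lambda)_r|\le CR(t)\qquad(r\notin J).\tag{5.5}
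$$

*Step 3: the case $J=\emptyset$.* Let $\xi$ be the mean of $\nu$, and put
$$
y_i:=m(\mu_i-\lambda)/t,\qquad z_i:=(s_i-\xi)/m.
$$
By (2.1),
$$
t\,y_i\cdot z_j=D(\mu_i,\nu)+D(\lambda,s_j)-D(\mu_i,s_j)-D(\lambda,\nu)\le4t.
$$
For $j=i$ this expression equals $w_i-\tau-D(\lambda,\nu)\ge t-2\tau$. Hence $y_i\cdot z_i\ge-1$ always, and $y_i\cdot z_i\ge1/2$ if $\ell\ge2$. Also $(y_i-y_j)\cdot(z_i-z_j)\ge\eta/2$ for $i\ne j$. In view of (5.5), Lemma 2 applies with $R(t)$ in place of $R$. Its additional hypothesis holds when $\ell\ge2$.

*Step 4: the case $J\ne\emptyset$.* Let $\bar s_i\in S$ arise from $s_i$ by moving each marginal coordinate to the nearer of $\pm m$. We claim that
$$
D(\mu_i,\bar s_i)+D(\lambda,\bar s_i)\le Ct,\qquad(\mu_i-\mu_j)\cdot(\bar s_i-\bar s_j)\ge\eta t/8\quad(i\ne j).\tag{5.6}
$$
If $h=\delta$, then $\bar s_i=s_i$ and (5.6) is immediate. Otherwise $h\le h_0$, so $Mh^\beta\le c_0t$ and $2nh\le m$. The vector $z:=\bar s_i-s_i$ satisfies $|z|\le\sqrt n\,h$ and $s_i\pm z\in S$. Lemma 1(i) gives the first inequality in (5.6).

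For the second, let $r\in J$. The points $s_i$ and $s_j$ lie in the same face of $B$. So either $s_{i,r}=s_{j,r}=\pm m$, or both coordinates have modulus less than $m$. In the latter case put $h':=2nh$ and $e:=-\operatorname{sign}(s_{i,r})\,e_r$. Then $s_i+h'e\in S$, and (2.1) and Lemma 1(ii) give
$$
h'(\mu_j-\mu_i)\cdot e\le D(\mu_j,s_i)+D(\mu_i,s_i+h'e)\le\sigma_{ij}+M_1(h')^\beta .
$$
The same bound holds with $i$ and $j$ interchanged. Since $|s_{i,r}-s_{j,r}|\le h$, we obtain in both cases
$$
|(\mu_i-\mu_j)_r\,(s_i-s_j)_r|\le\frac{\sigma_{ij}+M_1(h')^\beta}{2n}.
$$
Summing over $r\in J$ and using (5.4), we find
$$
(\mu_i-\mu_j)\cdot(\bar s_i-\bar s_j)\ge\tfrac12\sigma_{ij}-\tfrac12M_1(h')^\beta\ge\tfrac14\eta t-\tfrac18\eta t.
$$
This proves (5.6).

Let $\Pi$ be the orthogonal projection that sets the coordinates in $J$ to zero. Fix $r\in J$ and put
$$
y_i':=\frac mt\Pi(\mu_i-\lambda),\qquad z_i':=\frac1m\Pi s_i,\qquad y_i:=y_i'+(1-y_i'\cdot z_i')\,e_r,\qquad z_i:=z_i'+e_r .
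$$
Then $y_i\cdot z_i=1$ and $|z_i|\le C$, while $|y_i|\le CR(t)$ by (5.5). We have $\bar s_j-\bar s_i=m(z_j'-z_i')$. So (2.1) and (5.6) yield
$$
y_i\cdot z_j=1+\frac{(\mu_i-\lambda)\cdot(\bar s_j-\bar s_i)}t\le1+\frac{D(\mu_i,\bar s_i)+D(\lambda,\bar s_j)}t\le C,
$$
and $(y_i-y_j)\cdot(z_i-z_j)\ge\eta/8$ for $i\ne j$. Lemma 2 applies again with $R(t)$, including its additional hypothesis.

*Step 5: summation.* Let $n\le2$. The layers $\ell=0,1$ contribute at most $C\Psi_n(R)$ indices. Each of the at most $C\log R$ other layers contributes at most $C(\log R)^{n-1}$. The total is at most $C\Psi_n(R)$.

For $n\ge3$ we use $R(2^\ell\tau)\le2+2^{-\ell/2}R$. The total is then at most
$$
C\sum_{0\le\ell\le C\log R}\big(2+2^{-\ell/2}R\big)^{(n-2)/2}\le CR^{(n-2)/2}.\qquad\square
$$

For the usual multi-well densities the same rule selects fewer atoms.

**Proposition 3.** *Let $F_T=\min\{\phi_1,\dots,\phi_W\}$, where $\phi_\omega\in C^2(B)$ and $2\kappa\,\mathrm{Id}\le\nabla^2\phi_\omega\le2M\,\mathrm{Id}$ with $\kappa>0$. Then $F_T$ satisfies (H) with $\beta=2$, and in every dimension*
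$$
\#A\le C(n,\eta)\,W\,(M/\kappa)^{n/2}\log R(\tau).
$$

*Proof.* Taylor's formula for a well that attains the minimum at $s$ gives (H). Consider a layer from Step 1 above. By (5.3), its distinct atoms satisfy
$$
|s_i-s_j|^2\ge\max\{\delta^2,\eta t/(4M_1)\}.
$$
Suppose that the same well attains the minimum at $s_i$ and $s_j$. At their midpoint $s$, Lemma 1(iii) and uniform convexity give
$$
-\varepsilon_k\le D(\lambda,s)\le2t-\kappa|s_i-s_j|^2/4.
$$
So $|s_i-s_j|^2\le(8t+nM\delta^2)/\kappa$. Comparing volumes, we find at most $C(M/\kappa)^{n/2}$ atoms for each well and layer. There are at most $C\log R(\tau)$ layers. $\square$

## 6. The multilevel technique

We now combine the contraction with the count.

**Theorem 1.** *Suppose (A). Let $0<q<1$, $\eta:=q/(3+q)$ and $g>0$. Let $(u,\nu)$ be feasible for $(\mathrm{RP}_d)$, and let $\Gamma(u,\nu,\lambda)\le g|\Omega|$. On each element let $A_T$ be produced by the activation rule with the tolerance*
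$$
\tau_T:=g+D_T(\lambda_T,\nu_T).\tag{6.1}
$$

(i) *The problem $(\mathrm{RP}_{d,A})$ has a solution. For every solution $(u^+,\nu^+)$ and every multiplier $\hat\lambda$,*
$$
\Gamma\big(u^+,\nu^+,\eta\lambda+(1-\eta)\hat\lambda\big)\le q\,g\,|\Omega| .
$$

(ii) *There is $g_*>0$, depending only on $(\mathrm{RP}_d)$, such that every solution of $(\mathrm{RP}_{d,A})$ solves $(\mathrm{RP}_d)$ if $g\le g_*$. If the step is repeated with the new triple and with $qg$ in place of $g$, this happens after at most $2+\log^+(g/g_*)/\log(1/q)$ steps.*

(iii) *If (H) holds, then $\#A_T\le C\Psi_n(R(g))$ for every $T$, where $C$ depends only on $n$ and $q$.*

*Proof.* By (2.3), $\sum_T|T|\tau_T\le2g|\Omega|$. Since $\eta/(1-\eta)=q/3$, Proposition 1 gives (i).

There are only finitely many families $A$. Let $g_*|\Omega|$ be the least positive value of $\min(\mathrm{RP}_{d,A})-\min(\mathrm{RP}_d)$ over those for which $(\mathrm{RP}_{d,A})$ is feasible. If there is no positive value, put $g_*:=1$. For the family in the theorem, this difference is at most $qg|\Omega|$ by (i). It therefore vanishes if $g\le g_*$, which proves (ii).

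Part (iii) follows from Proposition 2, because $\tau_T\ge g$ and $\tau_T\ge D_T(\lambda_T,\nu_T)$. $\square$

A starting triple with a finite gap is always available. One may take a solution and a multiplier on the grid $S_1$, which consists of the $2^n$ vertices of $B$.

Under (H), the numbers $g$ can be prescribed in advance, so that the gap never has to be evaluated. Put $k_j:=2^j$ and $d_j:=(l,k_j,m)$, and fix a final level $j_{\max}\ge1$. We arrive at the following algorithm.

1. **Initialisation.** Compute a solution $(u,\nu)$ and a multiplier $\lambda$ of $(\mathrm{RP}_{d_0})$. Put $j:=0$.
2. **Refinement.** Put $j:=j+1$ and $g:=2\varepsilon_{k_{j-1}}$.
3. **Activation.** On each element apply the rule on the grid $S_{k_j}$, with $\eta=1/25$ and the tolerance (6.1).
4. **Optimisation.** Replace $(u,\nu)$ by a solution of $(\mathrm{RP}_{d_j,A})$. With a multiplier $\hat\lambda$ of this problem, put $\lambda:=(\lambda+24\hat\lambda)/25$.
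5. If $j<j_{\max}$, go to 2. Otherwise stop.

**Corollary 1.** *Suppose (A) and (H). On each level $j\ge1$ the algorithm solves one restricted problem, and this has at most $C(n)\Psi_n(k_j)$ atoms per element. Its solution satisfies*
$$
\bar\Phi(u,\nu)-\min(\mathrm{RP}_{d_j})\le\varepsilon_{k_j}|\Omega|,\qquad
\bar\Phi(u,\nu)-\inf(\mathrm{RP}_{(l,\infty,m)})\le2\varepsilon_{k_j}|\Omega| .
$$
*The constant $C(n)$ is independent of $\Omega$, $\mathcal T_l$, $F$, $G$, $u_D$, $m$, $M$ and $\beta$.*

*Proof.* We show by induction that the gap on the grid $S_{k_j}$ is at most $\varepsilon_{k_j}|\Omega|$ at the end of level $j$. For $j=0$ it is zero.

On refinement, $(u,\nu)$ stays feasible. By Lemma 1(iii), the maximum of each Hamiltonian grows by at most $\varepsilon_{k_{j-1}}$. So the gap on the new grid is at most $g|\Omega|$. The value $\eta=1/25$ corresponds to $q=1/8$, and Theorem 1(i) gives the new bound
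$$
g|\Omega|/8=2^{\beta-2}\varepsilon_{k_j}|\Omega|\le\varepsilon_{k_j}|\Omega|.
$$
The two energy estimates follow from (2.3) and (2.4).

Finally, $g=2M(\sqrt n\,\delta)^\beta$ with $\delta=2m/k_j$. Hence $R(g)\le2+k_j$ by (5.2), and Theorem 1(iii) gives the count. $\square$

*Remark 2.* No correction loop is needed, and no atoms have to be added to restore feasibility. The multipliers need not be unique or converge, and the atoms may lie on $\partial B$. As in the analysis of [CR], the triangulation is arbitrary but is kept fixed between the levels.

*Remark 3.* Corollary 1 stops at the level of the discretisation error. Each further step on the last grid reduces the gap bound by the factor $8$, and (5.2) controls the size of the active sets. For $n\le2$ this size is polylogarithmic in $k$ and in the accuracy. The number of steps needed for the exact discrete solution, and our bound for the last active set, depend on $g_*$. We claim no a priori lower bound for $g_*$.

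## 7. Examples and lower bounds

Fix the grid. We call an activation rule *local* if $A_T$ is a function of $F_T$, $\nu_T$, $\lambda_T$ and the number $g$ alone. The rule of Theorem 1 is local once its choices are made in a fixed way. So is the threshold rule of [CR] with a given tolerance. In this section $m=1$ and $k$ is even, so that $0\in S$.

We use the following test geometry. Let $s\in S$ with $0<|s|\le1$, and let $0<v\le1/(n+1)$. Take for $\Omega$ a regular simplex one of whose facets has the inner normal $s/|s|$. Choose the interior point with barycentric coordinate $v$ for the opposite vertex and $(1-v)/n$ for the other vertices. Joining this point to the facets gives $n+1$ elements.

The element $T_0$ on the distinguished facet has volume $v|\Omega|$. With $u_D=0$ we have $U=\{r\varphi;\ r\in\mathbb R\}$, where the hat function $\varphi$ is scaled so that $\nabla\varphi=s$ on $T_0$. The interior node is at least as far from the other facets as from the distinguished one. Hence $|\nabla\varphi|\le|s|$ everywhere. We write $\|\varphi\|$ for the $L^2(\Omega)$-norm.

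Define the densities
$$
\begin{aligned}
f_1(s)&:=s^2,\\
f_2(s)&:=s_1^4/|s|^2+\min\{s_2,0\}^2,\qquad f_2(0):=0,\\
f_n(s)&:=\operatorname{dist}^2\big(s,\{(a',a_n)\in\mathbb R^{n-1}\times\mathbb R;\ |a'|\le a_n\}\big)\qquad(n\ge3).
\end{aligned}
$$
They are non-negative, vanish at $0$ and have Lipschitz gradients. So they satisfy (H) with $\beta=2$. For such densities, the algorithm of Sect. 6 uses $g=8nMk^{-2}$.

**Theorem 2.** *Let $0<q<1$, $b>0$ and $g=bk^{-2}$. Consider a local rule with the following property. Whenever (A) holds, each $F_T$ equals $f_n$ or $0$, and $(u,\nu)$ is feasible with $\Gamma(u,\nu,\lambda)\le g|\Omega|$, the problem $(\mathrm{RP}_{d,A})$ is feasible and*
$$
\min(\mathrm{RP}_{d,A})\le\min(\mathrm{RP}_d)+qg|\Omega| .\tag{7.1}
$$
*Then the rule activates at least $c\,\Psi_n(k)$ atoms on every element on which $F_T=f_n$, $\lambda_T=0$ and $\nu_T$ is the Dirac measure at $0$. Here $c>0$ depends only on $n$, $q$ and $b$.*

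*Proof.* Write $f:=f_n$, and let $A_0$ be the set activated for these data. Constants depend only on $n,q,b$. Put $\vartheta:=(1-q)/2$ and $\theta:=1-\sqrt{1-\vartheta}$. We first show that for every $s\in S$ with $0<|s|\le1$ there is a probability measure $\pi$ on $A_0\cup\{0\}$ such that
$$
\int a\,\pi(da)=\theta s,\qquad\int f\,d\pi\le C\,(f(s)+g).\tag{7.2}
$$

Take the test geometry with
$$
v:=\min\Big\{\frac1{n+1},\frac{\vartheta g}{f(s)+g}\Big\},\qquad G(x,u):=g|\Omega|\,\frac{(u-\varphi(x))^2}{\|\varphi\|^2}.
$$
Let $F=f$ on $T_0$ and $F=0$ elsewhere. The triple consisting of $u=0$, Dirac measures at $0$, and $\lambda=0$ has the gap $g|\Omega|$. By locality, $A_{T_0}=A_0$.

Testing with $u=\varphi$ gives $\min(\mathrm{RP}_d)\le v|\Omega|f(s)\le\vartheta g|\Omega|$. Let a solution of the restricted problem have the displacement $r\varphi$ and the measure $\pi'$ on $T_0$. By (7.1),
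$$
v\int f\,d\pi'+g(1-r)^2\le(1-\vartheta)g.
$$
Hence $r\ge\theta$ and $\int f\,d\pi'\le g/v\le C(f(s)+g)$. Mixing $\pi'$ with the Dirac measure at $0$ yields (7.2). In particular $A_0\neq\emptyset$, so we may assume that $k$ is large.

*The case $n=1$.* Let $s\in S\cap(0,1]$, so that $g\le Cs^2$. For $X(a):=|a|/s$, (7.2) gives $\int X\,d\pi\ge\theta$ and $\int(1+X^2)\,d\pi\le C$. Some atom $a$ therefore has $X\ge c(1+X^2)$. Thus $a\in A_0$ and $cs\le|a|\le Cs$. Letting $s$ run through $\delta,2\delta,4\delta,\dots$ gives $\#A_0\ge c\log k$.

*The case $n=2$.* Let $s\in S$ satisfy $k^{-1/2}\le s_1\le s_2\le1/2$, and put $t:=s_1^4/s_2^2$. Then $f(s)+g\le Ct$ and $t\le s_2^2$. Define
$$
X:=\frac{|a_1|}{s_1},\qquad Y:=\frac{|a|}{s_2},\qquad Z:=\frac{a_1^4}{t|a|^2},
$$
with $Z:=0$ at $a=0$. Then $X=Z^{1/4}Y^{1/2}$. From (7.2) we get $\int X\,d\pi\ge\theta$, $\int Z\,d\pi\le C$ and
$$
\int|a_2|\,d\pi=\theta s_2+2\int|\min\{a_2,0\}|\,d\pi\le Cs_2 .
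$$
Moreover, $Y\le X+|a_2|/s_2$ and $X\le(Z^{1/2}+Y)/2$. So $Y\le Z^{1/2}+2|a_2|/s_2$, and $\int Y\,d\pi\le C$.

Consequently, some atom satisfies $X\ge c(1+Y+Z)$. Since also $X\le(1+Y+Z)^{3/4}$, the numbers $X,Y,Z$ are bounded above at this atom. It follows that $X$ and $Y=X^2Z^{-1/2}$ are bounded below.

We have found $a\in A_0$ with $|a_1|$ comparable to $s_1$ and $|a|$ comparable to $s_2$. There are at least $c\log^2k$ admissible points $s$ whose coordinates are of the form $2^j\delta$. Each atom serves at most $C$ of them. Hence $\#A_0\ge c\log^2k$.

*The case $n\ge3$.* For a unit vector $\omega\in\mathbb R^{n-1}$, let $s=(s',s_n)$ be a grid point nearest to $(\omega,1)/2$. Then $f(s)+g\le Ck^{-2}$. Since $|a'|-a_n\le(2f(a))^{1/2}$, (7.2) implies
$$
\int(|a'|-\omega\cdot a')\,d\pi=\int(|a'|-a_n)\,d\pi+\theta(s_n-\omega\cdot s')\le C/k.
$$
On the other hand, $\int|a'|\,d\pi\ge\theta|s'|\ge\theta/4$. So some $a\in A_0$ with $a'\ne0$ satisfies $1-\omega\cdot a'/|a'|\le C/k$.

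The directions $a'/|a'|$ of the active atoms thus form a $Ck^{-1/2}$-net of the $(n-2)$-dimensional unit sphere. Such a net has at least $ck^{(n-2)/2}$ points. $\square$

Finally, we show why Corollary 1 aims at the discretisation accuracy and not at the exact discrete solution.

**Proposition 4.** *Let $F(x,s)=|s|^2$, let $k_0$ be even, and let $k$ be a multiple of $k_0$. Consider a local rule, with $g$ fixed, that is applied to an exact solution and multiplier on the grid $S_{k_0}$. Suppose that it always gives $\min(\mathrm{RP}_{d,A})=\min(\mathrm{RP}_d)$ on the grid $S_k$ when (A) holds and $G(x,\cdot)$ is a strictly convex quadratic. Then, on an element where $\lambda_T=0$ and $\nu_T$ is the Dirac measure at $0$, it activates every $s\in S_k$ with*
$$
0<|s|\le\frac1{2(n+4)k_0}.
$$
*These are at least $c(n)(k/k_0)^n-1$ atoms.*

*Proof.* For such an $s$ take the test geometry with $v=1/(n+1)$, so that $|\nabla\varphi|=|s|$ on all elements. Let $\psi(r)$ be the least value of $\sum_T|T|\int|a|^2\nu_T(da)$ over measures on $S_k$ with the means $r\nabla\varphi|_T$.

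The function $\psi$ is convex and finite on $[-2,2]$, and $\psi(0)=0<\psi(1)$. The interpolation weights from Lemma 1(iii) and $|s|\ge\delta$ give $\psi(2)\le(n+4)|s|^2|\Omega|$. A subgradient $p$ of $\psi$ at $1$ thus satisfies $0<p\le(n+4)|s|^2|\Omega|$.

Put $G(x,u):=p\,(u-2\varphi(x))^2/(2\|\varphi\|^2)$. Then $(\mathrm{RP}_d)$ reduces to minimising $\psi(r)+p(r-2)^2/2$, whose only minimiser is $r=1$. By strict convexity of $|\cdot|^2$, every solution carries the Dirac measure at $s$ on $T_0$.

Now put $\lambda:=0$ on $T_0$ and $\lambda:=2p(n+1)\nabla\varphi/(n|\Omega||s|^2)$ elsewhere. Then
$$
\mathcal G(r\varphi,\lambda)=p(r-2)^2/2+2pr,
$$
which is minimal at $r=0$. Also $|\lambda|\le4(n+4)|s|\le2/k_0$, so $\lambda_T\cdot a-|a|^2\le0$ for all $a\in S_{k_0}$. Hence $u=0$, the Dirac measures at $0$, and $\lambda$ have gap zero on $S_{k_0}$. They form an exact coarse solution with its multiplier.

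The data on $T_0$ do not depend on $s$, and exactness forces $s\in A_{T_0}$. $\square$

*Remark 4.* Both lower bounds concern a single step of a local rule. They do not exclude smaller active sets for methods that use the geometry of the mesh or the data of other elements, or that give up a guaranteed contraction in each step.
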